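# On Convex Indirect Utilities and Equilibrium Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Chen, Ye and Zhang on two kinds of markets:

1. the Fisher market in which consumers may keep money, with continuous, monotone, concave utilities that are homogeneous of degree one;
2. the Fisher and Arrow-Debreu markets whose utilities are sums of shifted concave powers or of shifted logarithms.

The equilibrium sets are convex, in logarithmic prices for the Arrow-Debreu market. An equilibrium with additive error $\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$, provided in case 1 that the utilities can be evaluated in polynomial time. One observation covers all three markets: the best utility that a consumer can afford is a supremum of explicit convex functions of the prices or of their logarithms. No gradient of a utility is used.

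*Mathematics subject classification:* 90C25, 91B50

*Key words:* Market equilibrium, Convex optimization, Indirect utility

## 1. Introduction

A competitive equilibrium is a list of prices at which the market clears when every consumer buys a best affordable bundle. Arrow and Debreu [1] proved existence by a fixed-point argument. For Fisher's market, where budgets are fixed, Eisenberg and Gale [8] and Eisenberg [7] obtained equilibria from a convex program when utilities are linear or homogeneous. For linear exchange markets, Nenakov and Primak [14], Cornet [5] and Jain [12] gave convex programs in logarithmic prices; see [6] for the history and Ye [18] for an interior-point algorithm. Codenotti and Varadarajan [3] treated a family of additively separable utilities.

Chen, Ye and Zhang [2] established convexity and polynomial-time computability for:

1. a mixed market, where consumers with homogeneous concave utilities may keep money (their Theorem 3.1);
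2. Fisher and Arrow-Debreu markets with the non-homogeneous utilities (4.1) below (their Theorems 4.1 and 4.2).

Their proofs start from the first-order conditions of each consumer. The first uses subgradients and Euler's identity. The other two need the facts that $\nabla u(\boldsymbol x)^T\boldsymbol x$ is concave and that every partial derivative of $u$ is log-convex.

We prove the three theorems, under the same numbers, without these ingredients. Let $v_i$ be the best utility that consumer $i$ can afford. By Walras' law, an equilibrium is a clearing allocation with $u_i\ge v_i$ for all $i$. Since $u_i$ is concave, it is enough that $v_i$ be convex. This becomes visible once a bundle is described by the shares of the budget spent on each good. Lemma 2.1, formula (3.2) and Lemma 4.1 are the whole convexity proof. The remaining estimates serve the running time, which [2] obtains by reference to [18].

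Several ingredients are known. The programs of [5, 12, 14] already bound each consumer's utility from below in logarithmic prices, and our objective is a max-min in the manner of Cornet. Jain and Varadarajan [13] work in the same spirit with nested CES utilities, which are homogeneous. Goeree [10] compares direct and indirect utilities in a potential function, and convex indirect utilities are familiar in demand theory [15]. The scaling step in Theorem 3.1 is standard for Eisenberg-Gale programs; see [17] for a recent use and [4, 9] for related treatments. Our contribution is the budget-share argument for the utilities (4.1) and the common treatment of the three markets.

As in [2], polynomial time refers to an $\epsilon$-approximate equilibrium. That paper does not fix a measure of error, so we give one in Section 2.2. Its three theorems name no algorithm, although its abstract mentions interior-point methods. We use the ellipsoid method and make no claim about interior-point methods.

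We write $\boldsymbol e$ for the all-ones vector of the appropriate dimension and $\boldsymbol e_j$ for the $j$th unit vector. Vector inequalities are coordinatewise, and $\log 0=-\infty$. A positive function is *log-convex* if its logarithm is convex. By Hölder's inequality, a sum of log-convex functions is log-convex.

## 2. The Three Markets

There are $m$ consumers and $n$ goods, with one unit of each good. Consumer $i$ receives goods $\boldsymbol x_i\ge\boldsymbol 0$, and the prices are $\boldsymbol p\ge\boldsymbol 0$. In every market the consumer solves

$$\text{maximize } u_i(\boldsymbol z_i)\quad\text{subject to}\quad \boldsymbol q^T\boldsymbol z_i\le w_i,\quad \boldsymbol z_i\ge\boldsymbol 0. \tag{2.1}$$

- In the *Fisher market*, $\boldsymbol z_i=\boldsymbol x_i$, $\boldsymbol q=\boldsymbol p$, and the budget $w_i>0$ is given.
- In the *mixed market*, $\boldsymbol z_i=(\boldsymbol x_i;s_i)$ includes the money $s_i$ that is kept, $\boldsymbol q=(\boldsymbol p;1)$, and $w_i>0$ is given.
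- In the *Arrow-Debreu market*, $\boldsymbol z_i=\boldsymbol x_i$, $\boldsymbol q=\boldsymbol p$ and $w_i=\boldsymbol p^T\boldsymbol\omega_i$, for endowments $\boldsymbol\omega_i\ge\boldsymbol 0$ that sum to $\boldsymbol e$. Here we take $\boldsymbol p>\boldsymbol 0$, so that $\log\boldsymbol p$ is defined. A consumer who owns nothing then gets nothing and is left out.

We measure money so that $\sum_iw_i=1$. In the Arrow-Debreu market this is a rescaling of $\boldsymbol p$, which changes no budget set.

Write $Z=(\boldsymbol z_1,\dots,\boldsymbol z_m)$. A nonnegative pair $(Z,\boldsymbol p)$ is *balanced* if

$$\sum_i\boldsymbol x_i=\boldsymbol e,\qquad \sum_i\boldsymbol q^T\boldsymbol z_i=\sum_iw_i .$$

Given the first equation, the second reads $\boldsymbol p^T\boldsymbol e=1$ in the Fisher market and $\boldsymbol p^T\boldsymbol e+\sum_is_i=1$ in the mixed market. In both cases the balanced pairs form a polytope. In the Arrow-Debreu market the second equation follows from the first. An *equilibrium* is a balanced pair in which every $\boldsymbol z_i$ solves (2.1).

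All utilities in this paper are concave, monotone, finite at positive bundles, and satisfy

$$\kappa:=\min_i\big(u_i(2\boldsymbol e)-u_i(\boldsymbol e)\big)>0 .$$

### 2.1. A necessary and sufficient condition for an equilibrium

The *indirect utility* $v_i(\boldsymbol p)\in(-\infty,+\infty]$ is the supremum in (2.1). Positive bundles costing exactly $w_i$ suffice in this supremum. Indeed, by concavity we may mix in a little of an affordable positive bundle at arbitrarily small loss, and by monotonicity we may then scale up. So at positive prices

$$v_i(\boldsymbol p)=\sup_{\boldsymbol\sigma>\boldsymbol 0,\ \boldsymbol e^T\boldsymbol\sigma=1}u_i\Big(\frac{\sigma_1w_i}{q_1},\frac{\sigma_2w_i}{q_2},\dots\Big), \tag{2.2}$$

where $\sigma_j$ is the share of the budget spent on item $j$. Define the *gap*

$$G(Z,\boldsymbol p)=\max_i\big(v_i(\boldsymbol p)-u_i(\boldsymbol z_i)\big).$$

**Lemma 2.1.** *Every balanced pair satisfies $|\boldsymbol q^T\boldsymbol z_i-w_i|\le 4mG/\kappa$ for all $i$. The equilibria are exactly the balanced pairs with $G\le0$.*

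*Proof.* We may assume $G<\infty$. Balance gives $\boldsymbol z_i\le\boldsymbol e$ and $\boldsymbol q^T\boldsymbol e\le2$, and the unspent amounts $t_i=w_i-\boldsymbol q^T\boldsymbol z_i\le1$ sum to zero. If $t_i\ge0$, consumer $i$ can afford $(1-t_i/4)\boldsymbol z_i+(t_i/4)\,2\boldsymbol e$. By concavity and monotonicity,

$$G\ \ge\ v_i(\boldsymbol p)-u_i(\boldsymbol z_i)\ \ge\ \frac{t_i}{4}\big(u_i(2\boldsymbol e)-u_i(\boldsymbol z_i)\big)\ \ge\ \frac{\kappa t_i}{4}.$$

Since the $t_i$ sum to zero, the bound follows. If $G\le0$, every bundle is therefore affordable and attains $v_i$. The converse holds by definition. □

Thus **if every $v_i$ is convex, then $G$ and the equilibrium set are convex.**

### 2.2. From the condition to an algorithm

An *$\epsilon$-equilibrium* is a balanced pair with

$$u_i(\boldsymbol z_i)\ge v_i(\boldsymbol p)-\epsilon,\qquad |\boldsymbol q^T\boldsymbol z_i-w_i|\le\epsilon\qquad\text{for all } i.$$

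The market clears exactly, and the budget error is a fraction of total wealth. *Polynomial time* means polynomial in the length of the rational input and in $\log(1/\epsilon)$. By Lemma 2.1, it suffices to find a balanced pair with $G\le2\delta$, where $\delta=\frac12\epsilon\min\{1,\kappa/(4m)\}$.

We use the Yudin-Nemirovskii theorem [11, Section 4.3]: weak linear optimization takes oracle-polynomial time over a convex body given by a weak membership oracle, an inner ball and an outer ball. For functions it takes the following form.

> **(E)** Let $F$ be a finite convex function on the relative interior of a rational polytope $K$. Suppose that $F$ can be evaluated at rational points, to any number of digits, in polynomial time. Then a point of the relative interior with $F\le\inf F+\delta$ can be found in time polynomial in the input length and $\log(1/\delta)$.

To obtain (E), work in the affine hull of $K$ and apply the theorem to the closed epigraph of $F$, cut off at a sufficient height. The values at the center and vertices of a small interior cross-polytope bound $F$ from above there and from below on $K$, which supplies the two balls. A small step toward the inner ball makes the answer feasible.

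The supremum in (2.2) is a concave maximization over a simplex. So (E) evaluates $v_i$, and hence $G$, in polynomial time. Now suppose that $G$ is convex and that we know a polytope of balanced pairs containing a point with $G\le\delta$. By convexity, the infimum over its relative interior is also at most $\delta$. A second use of (E) then gives an $\epsilon$-equilibrium.

## 3. Convex Optimization for the Market with Retained Money

Let each $u_i(\boldsymbol x_i,s_i)$ be nonnegative, continuous, monotone, concave, homogeneous of degree one, and not identically zero. Scale it so that $u_i(\boldsymbol e)\ge1$; then $\kappa\ge1$. After eliminating the variable for total retained money, the program of [2] is

$$\text{maximize }\sum_i\big(w_i\log u_i(\boldsymbol z_i)-s_i\big)\quad\text{subject to}\quad\sum_i\boldsymbol x_i\le\boldsymbol e,\quad Z\ge 0. \tag{3.1}$$

The objective is upper semicontinuous. It tends to $-\infty$ as $\sum_is_i\to\infty$, because $u_i(\boldsymbol z_i)\le(1+s_i)u_i(\boldsymbol e)$. So an optimal solution $\bar Z$ exists.

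Small positive bundles satisfy Slater's condition, so the supply constraints have a Lagrange multiplier $\boldsymbol p\ge\boldsymbol 0$ [16, Section 28]. This means that unsold goods have price zero and that $\bar Z$ maximizes the Lagrangian over $Z\ge0$.

**Theorem 3.1.** *Under these assumptions, any optimal solution of (3.1) and any multiplier $\boldsymbol p$ form an equilibrium of the mixed market, once the unsold free goods are handed out arbitrarily. The equilibrium set is convex. If the utilities can be evaluated in polynomial time, an $\epsilon$-equilibrium can be computed by convex optimization in polynomial time.*

*Proof.* The Lagrangian separates over consumers, so $\bar{\boldsymbol z}_i$ maximizes

$$w_i\log u_i(\boldsymbol z)-\boldsymbol q^T\boldsymbol z\qquad(\boldsymbol z\ge\boldsymbol 0),$$

and the maximum is finite. On the ray $\boldsymbol z=t\bar{\boldsymbol z}_i$ this function is $w_i\log t-t\,\boldsymbol q^T\bar{\boldsymbol z}_i$ plus a constant. It peaks at $t=1$, so $\boldsymbol q^T\bar{\boldsymbol z}_i=w_i$. An affordable bundle therefore costs no more than $\bar{\boldsymbol z}_i$, and by maximality it has no greater utility. Handing out the free goods changes no cost and lowers no utility, so we have an equilibrium.

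Next, scaling each positive bundle to cost $w_i$ gives

$$v_i(\boldsymbol p)=\sup_{\boldsymbol z>\boldsymbol 0}\frac{w_i\,u_i(\boldsymbol z)}{\boldsymbol q^T\boldsymbol z}. \tag{3.2}$$

Each fraction is a nonnegative constant over a positive affine function of $\boldsymbol p$, so $v_i$ is convex. By Lemma 2.1 the equilibrium set is convex. The polytope of balanced pairs contains a point with $G=0$, so Section 2.2 gives the algorithm. □

## 4. The Markets with Shifted Power and Logarithmic Utilities

Now let each utility have one of the forms

$$u_i(\boldsymbol x)=\sum_ja_{ij}(x_j+b_{ij})^{d_{ij}}\qquad\text{or}\qquad u_i(\boldsymbol x)=\sum_ja_{ij}\log(x_j+b_{ij}), \tag{4.1}$$

with $a_{ij},b_{ij}\ge0$ and $0<d_{ij}\le1$. Terms with $a_{ij}=0$ are omitted, and consumer $i$ *wants* good $j$ if $a_{ij}>0$. As in [2], every consumer wants some good and every good is wanted. Hence $\kappa>0$. Equilibrium prices are positive, since a consumer with a positive budget who wants a free good has no best bundle.

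**Lemma 4.1.** *For the utilities (4.1), $v_i$ is convex in $\boldsymbol p>\boldsymbol 0$ in the Fisher market, and convex in $\boldsymbol y=\log\boldsymbol p$ in the Arrow-Debreu market.*

*Proof.* Fix the shares $\boldsymbol\sigma$ in (2.2). The quantity $x_j+b_{ij}$ equals

$$b_{ij}+\frac{\sigma_jw_i}{p_j}\qquad\text{or}\qquad b_{ij}+\sigma_j\sum_k\omega_{ik}\exp(y_k-y_j),$$

respectively. Each nonzero summand is log-convex, hence so is the sum. Its logarithm and its positive powers are therefore convex. So (2.2) is a supremum of convex functions. □

For the algorithms we also need the existence theorem of Arrow and Debreu [1, Theorem I]. Suppose that all endowments are strictly positive, and that each utility $U$ is continuous and non-satiated on $\mathbf R^n_+$, with $U(t\boldsymbol x+(1-t)\boldsymbol x')>U(\boldsymbol x')$ whenever $U(\boldsymbol x)>U(\boldsymbol x')$ and $0<t<1$. Then there are nonzero prices $\boldsymbol p\ge\boldsymbol 0$ and best affordable bundles whose total is at most the supply, with equality for goods of positive price.

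The functions $U=\exp u_i$ satisfy these conditions. Since every good is wanted, the prices are positive and the market clears exactly.

**Theorem 4.1.** *In the Fisher market with utilities (4.1), the equilibrium set is convex in $(Z,\boldsymbol p)$, and an $\epsilon$-equilibrium can be computed by convex optimization in polynomial time.*

*Proof.* Convexity follows from Lemmas 2.1 and 4.1. The existence theorem, with endowments $w_i\boldsymbol e$ and $\boldsymbol p^T\boldsymbol e=1$, gives a point with $G=0$ in the polytope of balanced pairs. Section 2.2 gives the algorithm. □

**Theorem 4.2.** *In the Arrow-Debreu market with utilities (4.1), the set of equilibria with positive prices is convex in $(Z,\log\boldsymbol p)$, and an $\epsilon$-equilibrium can be computed by convex optimization in polynomial time.*

*Proof.* The gap is unchanged by scaling $\boldsymbol p$, and balance means only $\sum_i\boldsymbol x_i=\boldsymbol e$. So convexity again follows from Lemmas 2.1 and 4.1.

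For the algorithm, it remains to find a box for $\boldsymbol y$ in which $G\le\delta$ is attained. Put $d_{ij}=1$ for logarithmic terms, and let

$$C=\max_i\sum_ja_{ij}(3+b_{ij}),\qquad c=\min_{a_{ij}>0}\frac{a_{ij}d_{ij}}{3+b_{ij}} .$$

For $\theta\ge0$ we have

$$u_i\Big(\frac{\boldsymbol x}{1+\theta}\Big)\ge u_i(\boldsymbol x)-C\theta\qquad(\boldsymbol 0\le\boldsymbol x\le3\boldsymbol e), \tag{4.2}$$

$$u_i(\boldsymbol x+\boldsymbol e_j)\ge u_i(\boldsymbol x)+c\qquad(\boldsymbol 0\le\boldsymbol x\le2\boldsymbol e,\ a_{ij}>0). \tag{4.3}$$

The first holds because each $x_j+b_{ij}$ shrinks by a factor of at most $1+\theta$. The second holds because the $j$th term has slope at least $c$ on $[0,3]$.

Let $\eta=\min\{1,\delta/C\}/m$, and add $\eta\boldsymbol e$ to every endowment. The enlarged market has an equilibrium $(\boldsymbol x_1',\dots,\boldsymbol x_m',\boldsymbol p)$ with $\boldsymbol p^T\boldsymbol e=1$ and $\sum_i\boldsymbol x_i'=(1+m\eta)\boldsymbol e\le2\boldsymbol e$. Its budgets are $w_i+\eta$, so $u_i(\boldsymbol x_i')\ge v_i(\boldsymbol p)$. The bundles $\boldsymbol x_i'/(1+m\eta)$ clear the original market, and by (4.2) their gap is at most $Cm\eta\le\delta$.

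Given a good $j$, choose a consumer $i$ who wants it. Since the enlarged budget is at least $\eta$, it pays for $(\boldsymbol x_i'+\boldsymbol e_j)/(1+p_j/\eta)$. This bundle is no better than $\boldsymbol x_i'$, so (4.2) and (4.3) give $c\le Cp_j/\eta$. Hence

$$\boldsymbol y\in[-R,0]^n,\qquad R=\big\lceil\log\big(C/(c\eta)\big)\big\rceil .$$

The number $R$ is polynomial in the input length and $\log(1/\epsilon)$. Apply Section 2.2 to the product of this box with the polytope of clearing allocations. □

The proof of Lemma 4.1 does not rest on the derivative conditions of [2]. For example, it applies unchanged to the concave utility $\sum_j\log(1+x_j+x_j^2/2)$. The partial derivatives of this utility are not log-convex, since their logarithms have slope zero at $x_j=0$ and negative slope afterwards.
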